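# A Short Convergence Proof for Federated Adaptive Asynchronous Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

FADAS (Wang et al., 2024) combines buffered asynchronous client updates with an AMSGrad server. Its convergence analysis is long, because staleness, local drift, client sampling and adaptivity are expanded together. This paper gives a short proof of its main theorem. We shift each iterate by a discounted sum of the future noise, so that the shifted sequence satisfies a descent inequality on every sample path. Doob's maximal inequality controls the shift, and one linear recursion controls both staleness and drift. The argument recovers the published bound with its stated constants, under a weaker learning rate condition. It also accounts for the dependence of the preconditioner on the current update, which the published proof overlooks.

## 1 Introduction

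Federated learning (FL) trains a shared model on data that remain with the clients (McMahan et al., 2017). Adaptive server optimizers rescale the aggregated update coordinate by coordinate (Reddi et al., 2021), and buffered aggregation lets the server proceed without its slowest clients (Nguyen et al., 2022). Wang et al. (2024) joined these two ideas in FADAS. Their main result, Theorem 5.6 of that paper, bounds the average squared gradient norm for smooth non-convex objectives. We call it the *FADAS theorem*.

Two dependencies make this theorem hard to prove. First, the error of a stale update depends on earlier server steps, which are themselves built from stale local updates. Expanding those steps produces nested sums over rounds, clients and local iterations. Second, the preconditioner is computed from the update that it multiplies, so the preconditioned noise does not have mean zero. The usual treatments of this bias add an error term that the FADAS theorem does not contain. This leads to our question:

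*Does the FADAS theorem, with its stated constants, have a short proof that handles both dependencies?*

We show that it does. Our contributions are the following.

- We prove the FADAS theorem through *look-ahead iterates*, from whose recursion the current noise term cancels. The whole proof consists of Section 4, Appendix A and Lemma C.1. The only external theorem it uses is Doob's inequality.
- We replace the three learning rate conditions by *one weaker condition*, and obtain a bound that is term by term no larger.
- We show that small changes to the argument cover *server momentum* with no dependence on the dimension, and reduce the delay factor $\tau_{\rm avg}\tau_{\max}$ to $16\tau_{\rm avg}$. The main proof does not use these extensions.

The delay-adaptive variant of FADAS has a separate theorem, which we do not treat.

## 2 Related Work

**Adaptive optimization and adaptive FL.** AMSGrad (Reddi et al., 2018) has a monotone diagonal preconditioner. Non-convex analyses usually compare it with the preconditioner of the previous step and pay for the difference. The price is a telescoping term in Chen et al. (2019), and an additional variance term proportional to the gradient bound in FedAMS (Wang et al., 2022). The FADAS analysis builds on FedAMS and on the local drift lemma of Reddi et al. (2021). It is the closest work to ours, and we know of no other proof of its main theorem.

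**Asynchronous optimization.** Buffered aggregation with an SGD server was analyzed by Nguyen et al. (2022) and by Toghani and Uribe (2022). Virtual iterates were developed for asynchronous methods by Mania et al. (2017), and Koloskova et al. (2022) used them to sharpen the dependence on delays. The recent results of Sun et al. (2026) and Gratton and Toint (2026) concern other asynchronous algorithms and assumptions.

**Perturbed states.** Correcting an iterate by future noise is an established idea in stochastic approximation. The perturbation methods of Solo and Kong (1995) and Kushner and Yin (2003) use conditional expectations of such sums, including discounted ones. The time scale of our discount, the reciprocal of step size times smoothness, also appears in the restarted virtual iterates of Koloskova et al. (2023). Combining summation by parts with a maximal inequality, as in Lemma C.1, is classical as well. Our contribution is to use the *realized* future noise together with the monotonicity of AMSGrad, which removes the need to decorrelate the preconditioner.

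## 3 Preliminaries

**Federated learning.** There are $N\ge2$ clients, and the goal is to minimize
$$
f(x)=\frac1N\sum_{i=1}^N F_i(x),\qquad F_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(x;\xi),\qquad x\in\mathbb R^d .
$$
The initial model $x_1$ is fixed. We write $f_*=\inf f>-\infty$ and $\mathcal F=f(x_1)-f_*$.

**The FADAS update.** In round $t$ the server uses updates from a set $\mathcal M_t$ of $M$ clients. Client $i\in\mathcal M_t$ has run $K$ local steps from a model that is $\tau_t^i\in\{0,\dots,t-1\}$ rounds old. We index its iterates by the round in which the update is used:
$$
x^i_{t,0}=x_{t-\tau^i_t},\qquad x^i_{t,k+1}=x^i_{t,k}-\eta_l\nabla F_i(x^i_{t,k};\xi^i_{t,k}),\qquad
\Delta_t=\frac1M\sum_{i\in\mathcal M_t}(x^i_{t,K}-x^i_{t,0}).
$$
Starting from $m_0=v_0=\hat v_0=0$, the server computes, coordinatewise,
$$
\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)\Delta_t, & v_t&=\beta_2v_{t-1}+(1-\beta_2)\Delta_t^2,\\
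\hat v_t&=\max(\hat v_{t-1},v_t), & x_{t+1}&=x_t+\eta\frac{m_t}{\sqrt{\hat v_t}+\epsilon}.
\end{aligned}
$$
Here $\eta,\eta_l,\epsilon>0$ and $\beta_2\in[0,1]$. The FADAS theorem is stated for $\beta_1=0$, and we take $\beta_1=0$ except in Proposition 5.9.

**Norms.** The Euclidean norm is $\|\cdot\|$. For a random vector $z_t$ and a sequence $z=(z_1,\dots,z_T)$, let
$$
\|z_t\|_{\mathbb E}=\big(\mathbb E\|z_t\|^2\big)^{1/2},\qquad
\|z\|_{\rm rms}=\Big(\frac1T\sum_{t=1}^T\mathbb E\|z_t\|^2\Big)^{1/2}.
$$
Both satisfy the triangle inequality. Delaying a sequence and padding it with zeros does not increase $\|\cdot\|_{\rm rms}$.

## 4 Proposed Approach: Look-Ahead Iterates

Let $L$ be the smoothness constant and $G$ the gradient bound of Section 5. Put
$$
C_G=\eta_lKG+\epsilon,\qquad \kappa=\frac{C_G}{\epsilon},\qquad h=\frac{\eta\eta_lK}{\epsilon},\qquad \lambda=hL,\qquad a=\eta_lKL .
$$

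**Separating bias and noise.** Let $g_t=\nabla f(x_t)$ and $\zeta^i_{t,k}=\nabla F_i(x^i_{t,k};\xi^i_{t,k})-\nabla F_i(x^i_{t,k})$. With sums over $i\in\mathcal M_t$ and $0\le k<K$, define
$$
b_t=\frac1{MK}\sum_{i,k}\big(\nabla F_i(x^i_{t,k})-\nabla F_i(x_t)\big),\qquad
n_t=\frac1M\sum_i\big(\nabla F_i(x_t)-g_t\big)+\frac1{MK}\sum_{i,k}\zeta^i_{t,k}.
$$
Then $\Delta_t=-\eta_lK(g_t+b_t+n_t)$, so
$$
x_{t+1}=x_t-hP_t(g_t+b_t+n_t),\qquad P_t=\operatorname{diag}\Big(\frac{\epsilon}{\sqrt{\hat v_t}+\epsilon}\Big).\tag{1}
$$
The sampling error in $n_t$ is measured at the common point $x_t$. Its variance therefore involves neither delays nor local trajectories.

**Removing the noise.** Fix the horizon $T$ and set
$$
w_t=h\sum_{s=t}^T(1+\lambda)^{-(s-t+1)}P_sn_s,\qquad y_t=x_t-w_t,\qquad 1\le t\le T+1.\tag{2}
$$
Since $(1+\lambda)w_t=hP_tn_t+w_{t+1}$, equation (1) becomes
$$
y_{t+1}=y_t-hP_tu_t,\qquad u_t=g_t+b_t+LP_t^{-1}w_t.\tag{3}
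$$
The point $y_t$ depends on the future. This causes no difficulty, because we apply only deterministic inequalities to (3).

The reason for looking forward is the factor $P_t^{-1}$. In $P_t^{-1}w_t$, the noise $n_s$ carries the matrix weight $P_t^{-1}P_s$. For $s\ge t$ these weights are non-increasing and at most $I$. Lemma C.1 shows that such weights cost at most a factor of four in the second moment, however they depend on the noise.

## 5 Theoretical Analysis

We first list the assumptions of Wang et al. (2024). Section 5.1 states the main result, and Section 5.2 gives the extensions. Let $\mathcal H_t$ be the σ-field generated by the arrival sets, delays and samples of the updates used in rounds $1,\dots,t$.

**Assumption 5.1 (Smoothness).** Every $\nabla F_i$ is $L$-Lipschitz.

**Assumption 5.2 (Variance).** Given $\mathcal H_{t-1}$, $\mathcal M_t$ and the delays of round $t$, the samples $\xi^i_{t,k}\sim\mathcal D_i$ are independent. Stochastic gradients are unbiased, and for all $x$ and $i$,
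$$
\mathbb E\|\nabla F_i(x;\xi)-\nabla F_i(x)\|^2\le\sigma^2,\qquad \frac1N\sum_{j=1}^N\|\nabla F_j(x)-\nabla f(x)\|^2\le\sigma_g^2 .
$$

**Assumption 5.3 (Gradients).** For all $x,i,\xi$, we have $\|\nabla F_i(x;\xi)\|\le G$.

**Assumption 5.4 (Delays).** The delays satisfy $\tau^i_t\le\tau_t^{\max}\le\tau_{\max}$, where $\tau_t^{\max}$ and $\tau_{\max}\ge1$ are non-random integers. We write $\tau_{\rm avg}=\frac1T\sum_t\tau_t^{\max}$.

**Assumption 5.5 (Arrivals).** Given $\mathcal H_{t-1}$, the set $\mathcal M_t$ is a uniformly random $M$-element subset of the clients.

These statements make explicit the conventions of the original analysis. That analysis uses independent gradient noise and independent uniform arrivals, moves the delays outside expectations, and divides by $\tau_{\max}$ and $N-1$. We allow the individual delays $\tau_t^i$ to depend on the past and on $\mathcal M_t$.

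### 5.1 Convergence Rate of FADAS

Write $\rho=\frac{N-M}{N-1}$ and
$$
D=\frac{8C_G\eta^2\eta_l^2KL^2\tau_{\rm avg}\tau_{\max}}{M\epsilon^3}+\frac{12C_G\eta\eta_lL}{M\epsilon^2}.
$$

**Theorem 5.6.** *Let Assumptions 5.1–5.5 hold, and let $\beta_1=0$.*

*(a) If*
$$
\eta_lKL\Big(\frac{\eta\tau_{\max}}{\epsilon}+\sqrt{\frac{C_G}{\epsilon}}\Big)=\lambda\tau_{\max}+a\sqrt\kappa\le\frac17,\tag{4}
$$
*then*
$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le\frac{4C_G\mathcal F}{\eta\eta_lKT}+\frac{16C_G\eta_l^2KL^2(\sigma^2+K\sigma_g^2)}{\epsilon}+D\,(\sigma^2+\rho K\sigma_g^2).\tag{5}
$$

*(b) (The FADAS theorem.) Suppose that*
$$
\begin{gathered}
\eta\eta_l\le\min\Big\{\frac{\epsilon^2M(N-1)}{180C_GN(N-M)\tau_{\max}KL},\ \frac{\sqrt{\epsilon^3M(N-1)}}{12\sqrt{C_GN(M-1)\tau_{\max}^3}\,KL}\Big\},\\
\eta_l\le\frac{\sqrt\epsilon}{\sqrt{360C_G\tau_{\max}}\,KL},
\end{gathered}\tag{6}
$$
*where a fraction with zero denominator is read as $+\infty$. Then (4) holds, and*
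$$
\begin{aligned}
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le{}&\frac{4C_G\mathcal F}{\eta\eta_lKT}+\frac{20C_G\eta_l^2KL^2(\sigma^2+6K\sigma_g^2)}{\epsilon}\\
&+D\Big\{\sigma^2+\rho\big[15\eta_l^2K^2L^2(\sigma^2+6K\sigma_g^2)+3K\sigma_g^2\big]\Big\}.
\end{aligned}\tag{7}
$$

The rate of Wang et al. (2024, Corollary 5.7) follows, with $L$ and $\epsilon$ treated as constants.

**Corollary 5.7.** *Take $\eta=\Theta(\sqrt M)$ and $\eta_l=\Theta\big(\sqrt{\mathcal F/(TK(\sigma^2+K\sigma_g^2))}\big)$. Once $T$ is large enough that (4) holds and $\eta_lKG\le\epsilon$,*
$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2=\mathcal O\Big(\frac{\sqrt{\mathcal F}\sigma}{\sqrt{TKM}}+\frac{\sqrt{\mathcal F}\sigma_g}{\sqrt{TM}}+\frac{\mathcal F(1+\tau_{\rm avg}\tau_{\max})}{T}\Big).
$$

**Remark 5.8.** In bounding its term $I_1$, the published proof replaces $\Delta_t$ by the all-client average $\bar\Delta_t$ inside $\mathbb E\langle\nabla f(x_t),\Delta_t/(\sqrt{\hat v_t}+\epsilon)\rangle$. This equality can fail, because $\hat v_t$ depends on $\Delta_t$. For example, take $d=K=M=\epsilon=1$, $N=2$ and $\beta_2=0$, with exact gradients and client updates $3$ and $-1$ in the first round. Then $\nabla f(x_1)\neq0$, while
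$$
\mathbb E\frac{\Delta_1}{|\Delta_1|+1}=\frac18,\qquad \mathbb E\frac{\bar\Delta_1}{|\Delta_1|+1}=\frac38 .
$$
Our proof makes no such replacement, and it shows that the published statement is nevertheless correct.

**Comparison to the original proof.** The original argument uses six supporting lemmas, three of which refer to other papers for their proofs. Even for $\beta_1=0$, it needs a local drift lemma, two second-moment lemmas for sampled stale trajectories, five delay sums $A_0,\dots,A_4$, and six intermediate learning rate conditions. Here the sampling variance is computed once, at $x_t$. The recursion (10) replaces the drift lemma and all the delay sums. The remaining work is one use of Lemma C.1 and one descent inequality, under the single condition (4).

### 5.2 Momentum and the Dependence on Delays

Define
$$
\nu^2=\frac{\sigma^2+\rho K\sigma_g^2}{MK},\qquad
\Gamma=\lambda\nu\sqrt{\tau_{\rm avg}\tau_{\max}}+a\Big(\sigma_g+\frac{\sigma}{\sqrt K}\Big).\tag{8}
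$$
The appendix of Wang et al. (2024) also gives a bound for $\beta_1>0$, which contains terms proportional to $d$. Our argument gives a different bound, in which $d$ does not appear.

**Proposition 5.9.** *Let Assumptions 5.1–5.5 hold, let $\beta_1\in[0,1)$, and put $\theta=\beta_1/(1-\beta_1)$. If $\lambda(\tau_{\max}+\theta)+a\sqrt\kappa\le1/7$, then*
$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le\kappa\Big[\frac{4\mathcal F}{hT}+12\lambda\nu^2+4\Big(\Gamma+\theta\lambda\nu+\sqrt{\theta L\mathcal F/T}\Big)^2\Big].
$$

**Proposition 5.10.** *Theorem 5.6(a) remains true when $\tau_{\rm avg}\tau_{\max}$ is replaced by $16\tau_{\rm avg}$ in $D$. In particular, it holds with $D$ replaced by $31C_G\eta\eta_lL/(M\epsilon^2)$, so that the delays enter only through (4).*

## 6 Conclusion

We have proved the FADAS theorem with its stated constants and under a weaker learning rate condition. Measuring the sampling error at the current model reduces staleness and drift to one recursion. Looking ahead in the noise lets Doob's inequality handle adaptivity. The proof uses only that the preconditioners are diagonal, non-increasing and between $I/\kappa$ and $I$, so it applies to any server rule with these properties.

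## Appendix A: Convergence Analysis for FADAS

*Proof of Theorem 5.6(a).* We use (1)–(3) and the constants $\nu,\Gamma$ of (8). By Assumption 5.3, all random vectors below are bounded, and $\|\Delta_t\|\le\eta_lKG$. Each coordinate of $\hat v_t$ is therefore at most $(\eta_lKG)^2$. Since it is also non-decreasing in $t$,
$$
I\succeq P_1\succeq\dots\succeq P_T\succeq I/\kappa .
$$

**Bounding the noise.** The vectors $e_i=\nabla F_i(x_t)-g_t$, $1\le i\le N$, are $\mathcal H_{t-1}$-measurable and sum to zero. Uniform sampling gives $\sum_{i\in\mathcal M_t}e_i$ conditional mean zero and conditional second moment
$$
\Big(\frac MN-\frac{M(M-1)}{N(N-1)}\Big)\sum_{i=1}^N\|e_i\|^2\le M\rho\sigma_g^2 .
$$
Given $\mathcal H_{t-1}$, $\mathcal M_t$ and the current delays, the errors $\zeta^i_{t,k}$, revealed one at a time, are martingale differences. They are thus orthogonal to each other and to this sum. Hence
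$$
\mathbb E[n_t\mid\mathcal H_{t-1}]=0,\qquad \|n_t\|_{\mathbb E}\le\nu.\tag{9}
$$

**Bounding the bias.** Draw $i$ uniformly from $\mathcal M_t$, using randomness independent of the run. Define the numbers
$$
\alpha_t=\|P_t^{1/2}g_t\|_{\mathbb E},\qquad r_t=L\max_{0\le k<K}\|x^i_{t,k}-x_t\|_{\mathbb E},
$$
and set both to zero for $t\le0$. Smoothness and Jensen's inequality give $\|b_t\|_{\mathbb E}\le r_t$. Using (1), and the fact that $i$ is uniform over all clients given $x_t$, we obtain
$$
\|x_{t+1}-x_t\|_{\mathbb E}\le h(\alpha_t+r_t+\nu),\qquad
\|\nabla F_i(x^i_{t,k})\|_{\mathbb E}\le\sqrt\kappa\,\alpha_t+\sigma_g+r_t .
$$
The points $x_t$ and $x^i_{t,k}$ are separated by at most $\tau_t^{\max}$ server steps and $k$ local steps:
$$
\|x^i_{t,k}-x_t\|\le\sum_{s=\max(1,\,t-\tau_t^{\max})}^{t-1}\|x_{s+1}-x_s\|+\eta_l\sum_{j<k}\|\nabla F_i(x^i_{t,j})\|+\eta_l\Big\|\sum_{j<k}\zeta^i_{t,j}\Big\|.
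$$
By orthogonality, $\|\sum_{j<k}\zeta^i_{t,j}\|_{\mathbb E}\le\sqrt K\sigma$. Take $\|\cdot\|_{\mathbb E}$, multiply by $L$, and use $\kappa\ge1$ to get
$$
r_t\le\lambda\sum_{j=1}^{\tau_{\max}}(\alpha_{t-j}+r_{t-j})+a\sqrt\kappa\,(\alpha_t+r_t)+\lambda\nu\tau_t^{\max}+a\Big(\sigma_g+\frac\sigma{\sqrt K}\Big).\tag{10}
$$
Let $A=\|\alpha\|_{\rm rms}$ and $B=\|r\|_{\rm rms}$. Since $\frac1T\sum_t(\tau_t^{\max})^2\le\tau_{\rm avg}\tau_{\max}$, taking $\|\cdot\|_{\rm rms}$ in (10) and applying (4) gives
$$
\|b\|_{\rm rms}\le B\le\tfrac17(A+B)+\Gamma.\tag{11}
$$

**Bounding the shift.** Apply Lemma C.1 with the weights $P_t^{-1}P_s$ and the martingale differences $h(1+\lambda)^{-(s-t+1)}n_s$, for $t\le s\le T$. By (9),
$$
\mathbb E\|w_t\|^2\le\mathbb E\|P_t^{-1}w_t\|^2\le W_t:=4h^2\nu^2\sum_{j=1}^{T-t+1}(1+\lambda)^{-2j}.\tag{12}
$$
Here $W_{T+1}=0$ and $(1+2\lambda)W_t\le(1+\lambda)^2W_t=4h^2\nu^2+W_{t+1}$. Sum this inequality over $t$ and multiply by $L/(hT)$:
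$$
\frac{LW_1}{hT}+2\omega^2\le4\lambda\nu^2,\qquad\text{where }\ \omega=L\Big(\frac1T\sum_{t=1}^TW_t\Big)^{1/2}.\tag{13}
$$

**Pathwise descent.** Write $\langle p,q\rangle_t=p^\top P_tq$, with associated norm $\|\cdot\|_t\le\|\cdot\|$. Smoothness, (3) and $P_t^2\preceq P_t$ give
$$
\frac2h\big(f(y_t)-f(y_{t+1})\big)\ge2\langle g_t,u_t\rangle_t+2\langle\nabla f(y_t)-g_t,u_t\rangle_t-\lambda\|u_t\|_t^2 .
$$
The first term on the right equals $\|g_t\|_t^2+\|u_t\|_t^2-\|u_t-g_t\|_t^2$. By Young's inequality, the second is at least $-2L^2\|w_t\|^2-\frac12\|u_t\|_t^2$. Since (4) gives $\lambda\le\frac16$,
$$
\|g_t\|_t^2+\tfrac13\|u_t\|_t^2\le\frac2h\big(f(y_t)-f(y_{t+1})\big)+2L^2\|w_t\|^2+\|u_t-g_t\|^2.\tag{14}
$$
At the initial point, $f_*\le f(x_1-g_1/L)\le f(x_1)-\|g_1\|^2/(2L)$, so $\|g_1\|^2\le2L\mathcal F$. Therefore
$$
f(y_1)-f_*\le\mathcal F+\|g_1\|\|w_1\|+\tfrac L2\|w_1\|^2\le2\mathcal F+L\|w_1\|^2 .
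$$

**Combining the bounds.** Let $U=\|(P_t^{1/2}u_t)_t\|_{\rm rms}$ and $R=B+\omega$. By (3), (11) and (12), we have $\|u-g\|_{\rm rms}\le R$, and hence $A\le U+R$. Averaging (14) over $t$ and taking expectations gives
$$
A^2+\tfrac13U^2\le\frac{4\mathcal F}{hT}+\frac{2LW_1}{hT}+2\omega^2+R^2.\tag{15}
$$
By (11), $6(R-\omega)\le A+7\Gamma\le U+R+7\Gamma$. Thus $5R\le U+6\omega+7\Gamma$, and the Cauchy–Schwarz inequality yields
$$
R^2\le\frac{3+9+49/4}{25}\Big(\tfrac13U^2+4\omega^2+4\Gamma^2\Big)\le\tfrac13U^2+4\omega^2+4\Gamma^2 .
$$
Insert this into (15), cancel $\frac13U^2$, and use (13):
$$
A^2\le\frac{4\mathcal F}{hT}+\frac{2LW_1}{hT}+6\omega^2+4\Gamma^2\le\frac{4\mathcal F}{hT}+12\lambda\nu^2+4\Gamma^2.\tag{16}
$$
Finally, $\|g\|_{\rm rms}^2\le\kappa A^2$ and
$$
4\Gamma^2\le8\lambda^2\nu^2\tau_{\rm avg}\tau_{\max}+16a^2(\sigma_g^2+\sigma^2/K).
$$
Substituting the definitions of $\kappa,h,\lambda,a,\nu$ gives (5). ∎

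*Proof of Theorem 5.6(b).* We use $C_G\ge\epsilon$ and $\tau_{\max}\ge1$. The condition on $\eta_l$ in (6) gives $a\sqrt\kappa\le1/\sqrt{360}<0.053$. For $\lambda\tau_{\max}$ there are two cases.

- If $M\le15$ and $M<N$, the first entry of the minimum gives $\lambda\tau_{\max}\le M/180\le1/12$.
- If $M\ge16$ or $M=N$, then $\frac{M(N-1)}{N(M-1)}\le\frac{16}{15}$, and the second entry gives $\lambda\tau_{\max}\le\frac1{12}\sqrt{16/15}$.

In both cases $\lambda\tau_{\max}<0.087$. Since $0.087+0.053<1/7$, condition (4) holds. Each term of (5) is at most the corresponding term of (7). ∎

*Proof of Corollary 5.7.* Put $S^2=\sigma^2+K\sigma_g^2$ and use $C_G\le2\epsilon$ in (5). The first term, and the contribution of the second summand of $D$, are $\mathcal O(\sqrt{\mathcal F}S/\sqrt{TKM})$. The other two contributions are $\mathcal O(\mathcal F/T)$ and $\mathcal O(\mathcal F\tau_{\rm avg}\tau_{\max}/T)$. The claim follows from $S\le\sigma+\sqrt K\sigma_g$. ∎

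## Appendix B: Convergence Analysis for the Extensions

*Proof of Proposition 5.9.* Let $p_j=(1-\beta_1)\beta_1^j$ for $j\ge0$, and set $b_s=n_s=0$ for $s\le0$. Unrolling $m_t$ and summing the gradient terms by parts shows that (1) holds with $n_t,b_t$ replaced by
$$
\bar n_t=\sum_{j\ge0}p_jn_{t-j},\qquad
\bar b_t=\sum_{j\ge0}p_jb_{t-j}+\sum_{j=1}^{t-1}\beta_1^j(g_{t-j}-g_{t-j+1})-\beta_1^tg_1 .
$$
Define $w_t,y_t,u_t$ from these sequences. Lemma C.1 applies to each delayed sequence $(n_{s-j})_s$, because its weights need not be adapted. Since $\sum_jp_j=1$, convexity shows that (12) still holds, and that $\|\bar n_t\|_{\mathbb E}\le\nu$.

Keep the definitions of $\alpha_t,r_t,A$, and now let $B=\max(\|r\|_{\rm rms},\|\bar b\|_{\rm rms})$. A server step satisfies $\|x_{t+1}-x_t\|_{\mathbb E}\le h(\alpha_t+\|\bar b_t\|_{\mathbb E}+\nu)$, so the derivation of (10) gives
$$
\|r\|_{\rm rms}\le(\lambda\tau_{\max}+a\sqrt\kappa)(A+B)+\Gamma .
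$$
We also have $\sum_{j\ge1}\beta_1^j=\theta$, $\sum_{t\ge1}\beta_1^{2t}\le\theta/2$ and $\|g_1\|^2\le2L\mathcal F$. Smoothness and the formula for $\bar b_t$ therefore give
$$
\|\bar b\|_{\rm rms}\le\|r\|_{\rm rms}+\theta\lambda(A+B+\nu)+\sqrt{\theta L\mathcal F/T}.
$$
Thus (11) holds for $\bar b$, with $\Gamma+\theta\lambda\nu+\sqrt{\theta L\mathcal F/T}$ in place of $\Gamma$. The derivation of (16) from (11) and (12) is unchanged, and multiplying by $\kappa$ proves the claim. ∎

*Proof of Proposition 5.10.* In the bias estimate, write
$$
x_{t-\tau^i_t}-x_t=h\sum_{s=t-\tau^i_t}^{t-1}P_s(g_s+b_s)+h\sum_{s=t-\tau^i_t}^{t-1}P_sn_s ,
$$
and bound the first sum as before. For the second, let $t_0=\max(1,t-\tau_t^{\max})$ and $Z_s=\sum_{j=t_0}^sn_j$ for $t_0-1\le s<t$. Every partial sum of the noise from index $t-\tau^i_t$ to an index below $t$ is a difference of two of the $Z_s$. Summation by parts, as in Lemma C.1, then bounds coordinate $\ell$ of $\sum_sP_sn_s$ in absolute value by $2\max_s|Z_{s,\ell}|$. Doob's inequality and (9) give
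$$
\Big\|\sum_{s=t-\tau^i_t}^{t-1}P_sn_s\Big\|_{\mathbb E}\le4\nu\sqrt{\tau_t^{\max}} .
$$
Hence $\lambda\nu\tau_t^{\max}$ in (10) may be replaced by $4\lambda\nu\sqrt{\tau_t^{\max}}$, whose root mean square is $\lambda\nu\sqrt{16\tau_{\rm avg}}$. This proves the first claim. The second follows because (4) gives $128\lambda^2\tau_{\rm avg}+12\lambda\le31\lambda$. ∎

## Appendix C: Supporting Lemma

We use Doob's maximal inequality in the following form: a real square-integrable martingale $S_1,\dots,S_n$ satisfies $\mathbb E\max_sS_s^2\le4\,\mathbb ES_n^2$ (Durrett, 2019, Section 4.4).

**Lemma C.1.** *Let $z_1,\dots,z_n$ be square-integrable martingale differences in $\mathbb R^d$. Let $I\succeq Q_1\succeq\dots\succeq Q_n\succeq0$ be random diagonal matrices, which may depend on all the $z_s$ in any way. Then*
$$
\mathbb E\Big\|\sum_{s=1}^nQ_sz_s\Big\|^2\le4\sum_{s=1}^n\mathbb E\|z_s\|^2 .
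$$

*Proof.* Fix a coordinate $\ell$. Let $q_s=(Q_s)_{\ell\ell}$, $q_{n+1}=0$ and $S_s=\sum_{j\le s}z_{j,\ell}$. The differences $q_s-q_{s+1}$ are non-negative and sum to at most one, so
$$
\Big|\sum_sq_sz_{s,\ell}\Big|=\Big|\sum_s(q_s-q_{s+1})S_s\Big|\le\max_s|S_s| .
$$
By Doob's inequality, the second moment of the right side is at most $4\,\mathbb ES_n^2=4\sum_s\mathbb Ez_{s,\ell}^2$. Summing over $\ell$ proves the lemma. ∎
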